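# A Counting Proof That the Quotient Normalized Maximum Likelihood Criterion Is Regular

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Silander, Leppä-aho, Jääsaari and Roos that the quotient normalized maximum likelihood (qNML) criterion for Bayesian networks is regular. Starting from the definition of the multinomial normalizing constant, we count one set in two ways and write the required difference as a sum of nonnegative terms. No closed formula, Stirling numbers or derivatives are needed. We also prove the other theorems of that paper directly, including score equivalence for arbitrary equivalent structures.

## 1 INTRODUCTION

A criterion for learning Bayesian network structures has to weigh fit against complexity. Suzuki (2017) calls a criterion *regular* if it never rewards additional parents that do not improve the fit, and he shows that the widely used BDeu score fails this test.

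Silander et al. (2018) introduced the qNML criterion and established four properties for it. It is regular, it is score equivalent, it agrees asymptotically with BIC, and it equals the exact NML criterion on a large class of networks. Regularity has by far the longest proof of the four, and we take it as the main theorem. The difficulty is to compare four normalizing constants, each an exponentially long sum, at every sample size.

Our proof rests on one observation: up to a factor $N^N$, the maximized likelihood of a word of length $N$ is the number of ways to send each position to a position holding the same letter. Summing over words gives an expression for the normalizing constant from which the comparison follows in one line.

We first fix notation and discuss earlier work. We then prove regularity, followed by the other three properties.

## 2 BAYESIAN NETWORKS

Write $[k]=\{1,\ldots,k\}$. We consider variables $X_1,\ldots,X_n$, where $X_i$ takes values in $[r_i]$, and a data matrix $D$ with $N\ge1$ rows. A structure $G$ is a directed acyclic graph on $[n]$, and $G_i$ denotes the parent set of node $i$.

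### 2.1 Likelihood

If the letter $j$ occurs $N_j$ times in a word $x\in[k]^N$, the maximized multinomial likelihood of $x$ is

$$\hat P(x)=\prod_{j=1}^k\left(\frac{N_j}{N}\right)^{N_j},\qquad 0^0=1.$$

For $S\subseteq[n]$, we read the columns $D_S$ as a single word of length $N$ over an alphabet of size $r_S=\prod_{i\in S}r_i$, with $r_\emptyset=1$. The empirical conditional entropy of $X_i$ given a set $U\subseteq[n]\setminus\{i\}$ satisfies

$$-NH_N(i\mid U)=\sum_{j,l}N_{jl}\log\frac{N_{jl}}{N_j}=\log\hat P(D_{U\cup\{i\}})-\log\hat P(D_U).\tag{1}$$

Here $N_j$ counts the rows on which $U$ has configuration $j$, and $N_{jl}$ counts those among them with $X_i=l$. Terms with $N_{jl}=0$ are omitted. The maximized log-likelihood of a structure $G$ is the sum of (1) over all $i$, with $U=G_i$.

### 2.2 Normalized Scores

The NML distribution $P_{NML}(D;G)$ is the maximized likelihood of $G$ divided by its sum over all data matrices with $N$ rows (Shtarkov, 1987). For a single variable with $k$ values, that sum is

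$$C(N,k)=\sum_{x\in[k]^N}\hat P(x).$$

Put $h(S)=\log\big(\hat P(D_S)/C(N,r_S)\big)$, so that $h(\emptyset)=0$. The local and total qNML scores are

$$Q(i\mid U)=h(U\cup\{i\})-h(U),\qquad s^{qNML}(D;G)=\sum_{i=1}^nQ(i\mid G_i).$$

By (1),

$$Q(i\mid U)=-NH_N(i\mid U)-\log\frac{C(N,r_Ur_i)}{C(N,r_U)}.\tag{2}$$

The factorized NML (fNML) score has the same first term. Its penalty is $\sum_j\log C(N_j,r_i)$, summed over the observed configurations of $U$.

### 2.3 Earlier Proofs and Ideas

The only earlier proof of the regularity of qNML that we know is in Appendix B of Silander et al. (2018). It imports a rising-factorial formula for $C(N,k)$ from Mononen and Myllymäki (2008) and expands it with Stirling numbers into a polynomial in $k$ with positive coefficients. It then differentiates $C(N,rk)/C(N,k)$ and determines the signs of the coefficients of the numerator in three ranges of the degree. We keep the reduction to the penalty term and the idea of exploiting positivity. The formula and its expansion are replaced by a double count, and the analysis of the derivative by a single identity.

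Both steps have classical antecedents. The right side of our Lemma 1 is the tree polynomial of Knuth and Pittel (1989), whose coefficients are known to count mappings by their number of cycles (see Schreiber, 2020, Section 6.3). Szpankowski (1998) studies $C(N,k)$ through the same generating function, so the lemma is implicit in this literature. Identity (4) is the usual proof of Chebyshev's sum inequality. Our contribution is to obtain the lemma straight from the likelihood, without generating functions, and to derive regularity from it.

For score equivalence, Silander et al. check a single covered arc reversal and invoke the theorem of Chickering (1995) that such reversals connect all equivalent structures. We avoid that theorem by using the *characteristic imset* of Hemmecke, Lindner and Studený (2010). Its description by separation statements, our Lemma 2, is also known (see Hu and Evans, 2020, for a more general class of graphs), and we include a proof. The arguments of Sections 3.3 and 3.4 are standard.

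## 3 QUOTIENT NML SCORE

The four subsections below are independent of each other.

### 3.1 qNML Is Regular

The following is Theorem 4 of Silander et al. (2018). It holds for all sample sizes and alphabet sizes, and the smaller parent set may be empty.

**Theorem 1.** *Let $U\subseteq V\subseteq[n]\setminus\{i\}$. If $H_N(i\mid U)\le H_N(i\mid V)$, then $Q(i\mid U)\ge Q(i\mid V)$.*

Put $q=r_U$, $r=r_i$ and $m=r_{V\setminus U}$. By hypothesis, the first term of (2) is at least as large for $U$ as for $V$. It therefore suffices to compare the penalties, that is, to show

$$\Delta:=C(N,q)\,C(N,qrm)-C(N,qr)\,C(N,qm)\ \ge\ 0.\tag{3}$$

For a map $f:[N]\to[N]$, let $c(f)$ be the number of connected components of the undirected graph on $[N]$ that joins each $t$ to $f(t)$.

**Lemma 1.** *For all positive integers $N$ and $k$,*

$$N^N\,C(N,k)=\sum_{f:[N]\to[N]}k^{c(f)}.$$

*Proof.* Count the pairs $(x,f)$ such that $x\in[k]^N$ and $x_{f(t)}=x_t$ for all $t$.

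Given $x$, the map $f$ must send each of the $N_j$ positions holding the letter $j$ to one of those same positions. There are $\prod_jN_j^{N_j}=N^N\hat P(x)$ such maps. Summing over $x$ gives the left side.

Given $f$, the condition says that $x$ is constant on each component. There are $k^{c(f)}$ such words. Summing over $f$ gives the right side. $\square$

*Proof of Theorem 1.* With $f$ and $g$ ranging over all maps $[N]\to[N]$, we have

$$2N^{2N}\Delta=\sum_{f,g}q^{c(f)+c(g)}\big(r^{c(f)}-r^{c(g)}\big)\big(m^{c(f)}-m^{c(g)}\big),\tag{4}$$

as one sees by multiplying out the brackets and applying Lemma 1 to the sums over $f$ and $g$. Since $r,m\ge1$, the two brackets never have opposite signs. Every term is thus nonnegative, which proves (3). $\square$

If $N,r,m\ge2$, the term in which $f$ is the identity and $g$ is constant is positive. In that case qNML strictly prefers $U$ to $V$.

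The companion result for fNML is Theorem 5 of Silander et al. Their argument splits the sample repeatedly, but it can be carried out in one step.

**Theorem 2.** *Theorem 1 also holds with the local fNML score in place of $Q$.*

*Proof.* Again it suffices to compare the penalties. Different configurations of $U$ have separate parameters and occupy disjoint sets of rows, so

$$\prod_jC(N_j,r_i)=\sum_{x\in[r_i]^N}\max_\theta P(x\mid D_U,\theta),$$

where $\theta$ ranges over the conditional probability tables of $X_i$ given $U$. Each such table is also a table given $V$ that ignores $V\setminus U$. Hence no term on the right decreases when $U$ is replaced by $V$. $\square$

### 3.2 qNML Is Score Equivalent

An interior node $z$ of a path is a *collider* if the path has the form $\to z\leftarrow$ there. A set $Z$ *blocks* the path if some interior non-collider lies in $Z$, or if some collider lies outside $Z$ together with all its descendants. Distinct nodes $a,b\notin Z$ are *d-separated* by $Z$ if $Z$ blocks every path between them. These separations are the independence statements that a structure encodes, and two structures are *equivalent* if they have the same ones.

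**Theorem 3.** *If $G$ and $G'$ are equivalent, then $s^{qNML}(D;G)=s^{qNML}(D;G')$.*

Theorem 1 of Silander et al. is the case where $G'$ arises by reversing a covered arc $a\to b$, meaning that $G_b=G_a\cup\{a\}$. In that case the local scores of $a$ and $b$ add up to $h(G_a\cup\{a,b\})-h(G_a)$ in both structures.

For the general case, call $T\subseteq[n]$ a *fan* of $G$ if some $i\in T$ has all other members of $T$ among its parents. By acyclicity this $i$ is unique.

**Lemma 2.** *A nonempty set $T$ is a fan if and only if no two distinct nodes $a,b\in T$ are d-separated by a set $Z\supseteq T\setminus\{a,b\}$.*

*Proof.* Suppose $T$ is a fan, with $i$ as above. Either $i\in\{a,b\}$, so that $a$ and $b$ are adjacent, or there is a path $a\to i\leftarrow b$ with $i\in Z$. In both cases some path is unblocked.

Suppose $T$ is not a fan. Fix a topological order of $G$, let $a$ be the last member of $T$, and choose $b\in T\setminus\{a\}$ that is not a parent of $a$. Let $Z$ consist of all nodes preceding $a$ other than $b$. A path from $a$ to $b$ that begins $a\leftarrow z$ is blocked at $z\in Z$. A path that begins $a\to z$ cannot be directed throughout, since $b$ precedes $a$. Its first collider comes after $a$ in the order, as do all descendants of that collider, so this path is blocked too. $\square$

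*Proof of Theorem 3.* Define $\mu$ recursively by $h(S)=\sum_{T\subseteq S}\mu(T)$. It does not depend on $G$. The local score $Q(i\mid G_i)$ is the sum of $\mu(T)$ over the sets with $i\in T\subseteq G_i\cup\{i\}$. Therefore

$$s^{qNML}(D;G)=\sum_{T\text{ a fan of }G}\mu(T).$$

By Lemma 2, equivalent structures have the same fans. $\square$

### 3.3 qNML Agrees Asymptotically with BIC

Silander et al. deduce the consistency of qNML from that of BIC by means of their Theorem 2. We state it with the bounded remainder that appears in their proof.

**Theorem 4.** *For fixed alphabet sizes and uniformly in the data,*

$$Q(i\mid U)=-NH_N(i\mid U)-\frac{r_U(r_i-1)}{2}\log N+O(1).$$

*Proof.* By (2), it suffices to show that $C(N,k)\asymp N^{(k-1)/2}$, where $\asymp$ denotes equality up to positive constant factors depending only on $k$. Stirling's formula gives $t^t/t!\asymp e^t/\sqrt{t+1}$ for integers $t\ge0$. Grouping words by their letter counts, we get

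$$C(N,k)=\frac{N!}{N^N}\sum_{N_1+\cdots+N_k=N}\ \prod_j\frac{N_j^{N_j}}{N_j!}\ \asymp\ \sqrt N\sum_{N_1+\cdots+N_k=N}\ \prod_j\frac1{\sqrt{N_j+1}}.$$

The last sum has $\binom{N+k-1}{k-1}$ terms, each at least $(N+1)^{-k/2}$. In every term some $N_j$ is at least $N/k$, so the sum is at most

$$k\sqrt{k/N}\,\Big(\sum_{t=0}^N(t+1)^{-1/2}\Big)^{k-1}.$$

Both bounds have order $N^{k/2-1}$, as required. $\square$

### 3.4 qNML Equals NML for Complete Components

The last result is Theorem 3 of Silander et al., whose hypothesis is given in the text preceding their statement. The proof is a condensed form of their telescoping argument.

**Theorem 5.** *If any two nodes in the same connected component of $G$ are adjacent, then $s^{qNML}(D;G)=\log P_{NML}(D;G)$ for every $D$.*

*Proof.* Order each component $W$ topologically. The parents of a node are then exactly its predecessors in $W$. The local scores in $W$ therefore telescope to $h(W)$, and the terms (1) telescope to $\log\hat P(D_W)$.

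The maximized likelihood of $G$ is thus $\prod_W\hat P(D_W)$, and its sum over all data matrices is $\prod_WC(N,r_W)$. The logarithm of the quotient is $\sum_Wh(W)=s^{qNML}(D;G)$. $\square$

## 4 CONCLUSION

The constant $C(N,k)$ is the average of $k^{c(f)}$ over all maps $f$ from the sample positions to themselves. In this form, the regularity of qNML is Chebyshev's inequality for the increasing functions $r^c$ and $m^c$. The proof uses only finite sums, and it shows that the preference for the smaller parent set is strict whenever $N,r,m\ge2$.

## References

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proceedings of UAI*.

Hemmecke, R., Lindner, S., and Studený, M. (2010). Learning restricted Bayesian network structures. arXiv:1011.6664.

Hu, Z. and Evans, R. (2020). Faster algorithms for Markov equivalence. In *Proceedings of UAI*.

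Knuth, D. E. and Pittel, B. (1989). A recurrence related to trees. *Proceedings of the American Mathematical Society*, 105:335–349.

Mononen, T. and Myllymäki, P. (2008). On the multinomial stochastic complexity and its connection to the birthday problem. In *Proceedings of the International Conference on Information Theory and Statistical Learning*.

Schreiber, A. (2020). Inverse relations and reciprocity laws involving partial Bell polynomials and related extensions. arXiv:2009.09201.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3).

Silander, T., Leppä-aho, J., Jääsaari, E., and Roos, T. (2018). Quotient normalized maximum likelihood criterion for learning Bayesian network structures. In *Proceedings of AISTATS*. With supplementary material, arXiv:2408.14935.

Suzuki, J. (2017). A theoretical analysis of the BDeu scores in Bayesian network structure learning. *Behaviormetrika*, 44:97–116.

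Szpankowski, W. (1998). On asymptotics of certain recurrences arising in universal coding. *Problems of Information Transmission*, 34(2).
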